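# A sharp magic threshold and a magic-independent signal bound for random Clifford quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Cao, Qiu and Li found that a qubit-resetting quantum reservoir with random Clifford dynamics keeps only $O(1)$ nonzero Pauli features, and proposed magic as the remedy. We determine how far this obstruction extends. We reset $m$ qubits with the linear $Z$ encoding and reuse one uniformly random $N$-qubit Clifford unitary, followed by a fixed gate $V$ on a fixed number of other qubits. Features are counted from the maximally mixed state; they are the long-time features whenever the echo state property holds. If $V$ splits a Pauli string into at most $2^m$ strings on average, the number of features has a finite limit in law as $N\to\infty$. Otherwise, with probability bounded away from zero, exponentially many features are linearly independent. For $m=1$, one $T$ gate per step raises the mean of the limiting law from 3 to 5, and two $T$ gates cross the threshold. We then allow any encoding and arbitrary fixed $N$-qubit unitaries on both sides of the Clifford. For up to $2^{\sqrt N/10}$ steps from the maximally mixed state, the reservoir is on average close to a state of mean squared Pauli weight at most $2^m+1+o(1)$. Over the same times, every fixed bounded traceless observable has mean signal $2^{-\Omega(\sqrt N)}$.

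## I. Introduction

### A. Random Reservoirs for Temporal Information Processing

In quantum reservoir computing (QRC), a time series drives a fixed quantum system, and a linear readout is trained on its expectation values. The qubit-resetting architecture [1] writes each input into a few qubits and then applies a unitary $U$. This unitary is often drawn at random once and reused at every step. The echo state property (ESP) requires the reservoir to forget its initial state.

Xia, Cao, Qiu and Li [2] studied random Clifford unitaries in this setting. Their Theorem 1 states that, with one reset qubit and the linear $Z$ encoding, at most three Pauli expectation values survive on average. They conclude that useful reservoirs need magic in the dynamics. They support this with six-qubit simulations of a Clifford circuit followed by a rotation of every qubit.

### B. The Theoretical Gap: How Much Magic, and to What Effect

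Two questions remain. How much magic ends the collapse to $O(1)$ features? Can the additional features be measured?

The closest results address other settings. Doped Clifford reservoirs have been studied numerically [3], and Pauli branching at $T$ gates has been analyzed for models without memory [4]. Competition between non-Clifford gates and noise or measurement appears in work on simulability and memory [5–7]. These works do not locate the threshold for a reservoir that reuses one unitary. Reuse is the main difficulty, because it correlates the Pauli paths.

For the second question, Xiong *et al.* [8] proved that readouts concentrate after $\tau$ steps when $U$ is drawn from a unitary $2\tau$-design. They asked whether so strong an assumption is needed. The Clifford group is not a 4-design [9], and multiplying it by fixed unitaries does not make it one. The general distinction between generated and resolvable features is developed in Ref. [10].

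### C. Summary of Main Results

Throughout, the Clifford unitary is uniformly random, and the number $m$ of reset qubits is fixed as $N\to\infty$.

*1. A sharp threshold.—* Take the linear $Z$ encoding and add a fixed gate $V$ on qubits that are not reset. The number of features generated from the maximally mixed state is bounded in probability exactly when the mean Pauli branching of $V$ is at most $2^m$. Above this value, exponentially many independent features appear with probability bounded away from zero. For $m=1$, the gates that stay bounded are exactly the products of a Clifford gate and one Pauli rotation.

*2. A survival theorem for correlated paths.—* In the limit, the Pauli paths are the words of a random time-invariant convolutional code whose letters lie in a prescribed set. We prove that this tree can survive exactly when its mean branching number exceeds one.

*3. A signal bound for any amount of magic.—* The constant 3 of Ref. [2] persists as a bound on squared weight when the Clifford is multiplied by arbitrary fixed unitaries. This holds from the maximally mixed state, for up to $2^{\sqrt N/10}$ steps, up to a vanishing error in trace norm. Fixed readouts then have superpolynomially small signal.

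## II. The Magic Threshold in Qubit Resetting

### A. The Architecture and Its Features

The first $m$ of $N$ qubits receive the input $u\in[0,1]$. We write

$$
\mathcal R_u(\rho)=\Big[\tfrac12(I+uZ)\Big]^{\otimes m}\otimes \operatorname{Tr}_{1,\dots,m}\rho,
\qquad
\Phi_u(\rho)=\mathcal R_u(U\rho U^\dagger). \tag{1}
$$

The channel $\Phi_u$ takes one post-reset state to the next. As in Ref. [2], the ESP means that $\Phi_{u_0}\cdots\Phi_{u_{-\tau}}(\rho-\rho')\to0$ for all states $\rho,\rho'$ and Lebesgue-almost every input history. The common limit of the trajectories is the *echo state*.

**Definition 1 (Feature counts).** Let $\mathcal K$ be the span of all states $\Phi_{u_k}\cdots\Phi_{u_1}(I/2^N)$, $k\ge0$. Let $F_N$ be the number of Pauli strings $P$ with $\operatorname{Tr}(P\rho)\neq0$ for some $\rho\in\mathcal K$. Let $K_N=\dim\mathcal K\le F_N$.

**Lemma 1 (Long-time features).** *If the ESP holds, then $F_N$ is the number of Pauli expectation values of the echo state that are not almost everywhere zero. These functions of the input span a space of dimension $K_N$.*

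*Proof.* See Appendix A. ∎

Under the ESP, $K_N-1$ is therefore the total information processing capacity with exact readout of all observables [11,12]. Global depolarizing noise of any rate in $(0,1)$ enforces the ESP for every $U$ and leaves $\mathcal K$ unchanged.

### B. Bounded and Exponential Phases

Let $U=VC$, where $C$ is a uniformly random Clifford unitary and $V$ acts on qubits $m+1,\dots,m+t$. Put $n=m+t$ and

$$
\operatorname{br}(V)=4^{-t}\,\#\{(P,Q):\operatorname{Tr}(QVPV^\dagger)\ne0\},
\qquad
\beta=2^{-m}\operatorname{br}(V), \tag{2}
$$

where $P,Q$ range over $t$-qubit Pauli strings. Thus $\operatorname{br}(V)$ is the mean number of strings into which $V$ splits a string.

**Theorem 1 (Magic threshold).** *Fix $m\ge1$, $t\ge0$ and $V$, and use the encoding (1).*

*(a) If $\beta\le1$, then $F_N$ converges in total variation to an almost surely finite random variable $F$. For $\beta<1$,*

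$$
\mathbb E F=1+\frac{2^m-1}{1-\beta}. \tag{3}
$$

*(b) If $\beta>1$, then*

$$
\liminf_{N\to\infty}\ \mathbb P\Big[K_N\ge\min(\beta,2)^{N/(5n)}\Big]>0. \tag{4}
$$

*Proof.* Appendix B reduces both statements to Theorem 2 below. ∎

Part (a) concerns the law of $F_N$ without conditioning on the ESP. It does not assert that $\mathbb EF_N$ converges.

The probability in (b) cannot in general tend to one. For $m=1$, the string $CZ_1C^\dagger$ acts nontrivially on the reset qubit with probability above $3/4$. Each input is then erased at the next step, and $F_N=2$ for every $V$.

**Corollary 1 (Gates below the threshold).** *(a) If $V$ consists of $t$ single-qubit $Z$ rotations, each non-Clifford and on its own qubit, then $\beta\le1$ exactly when $t<m/\log_2(3/2)\approx1.71\,m$.*

*(b) For $m=1$, we have $\beta\le1$ exactly when $V=C'e^{i\theta P}$ up to a phase, with $C'$ Clifford and $P$ a Pauli string. In that case $\mathbb EF=3$ if $V$ is Clifford, and $\mathbb EF=5$ otherwise.*

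*Proof.* See Appendix C. ∎

The collapse found in Ref. [2] thus survives one $T$ gate per step, for which $\beta=3/4$. Two $T$ gates give $\beta=9/8$, and hence $K_N\ge(9/8)^{N/15}$ with probability bounded away from zero.

### C. Pauli Paths as a Convolutional Code

Let $E$ be a vector space over $\mathbb F_2$ with $q$ elements, and let $G_1,G_2,\dots$ be linear maps of $E$. A *word* is a sequence of letters $w_i=(a_i,b_i)\in E\times E$. We write $e_i=a_i+b_i$ and identify the word with $\sum_iw_ix^i$. Let $\Gamma_L$ consist of the words of length $L$ with

$$
a_i=\sum_{j=1}^{i}G_je_{i-j},\qquad 0\le i<L. \tag{5}
$$

This set is closed under addition and under multiplication by polynomials over $\mathbb F_2$, modulo $x^L$. Given $\Omega\subset E\times E$, we call the words in $\Gamma_L\cap\Omega^L$ *admissible*.

For the reservoir, $a_i$ and $b_i$ are the local parts of a Pauli string before and after the gate and reset. The set $\Omega$ lists the possible local transitions. The map $G_j$ records the local effect of a change made $j$ steps earlier.

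**Theorem 2 (Survival of the code tree).** *Let the $G_j$ be independent and uniform. Let $\Omega$ contain $0$ and a letter $\omega=(0,e_*)$ with $e_*\neq0$, and put $\beta=|\Omega|/q$. Let $\mathcal Z_L$ count the admissible words of length $L$ that begin with $\omega$. Then $W_L=\mathcal Z_L/\beta^{L-1}$ is a martingale of mean one. Write $W_\infty$ for its limit.*

*(a) If $\beta\le1$, then almost surely $\mathcal Z_L=0$ for all large $L$.*

*(b) If $\beta>1$, then $\mathbb EW_\infty=1$.*

*(c) Let $\beta>1$, and let $\eta:E\times E\to\mathbb F_2$ be linear, equal to one at $\omega$, and equal to one on exactly half of $\Omega$. Almost surely on $\{W_\infty>0\}$, the words counted by $\mathcal Z_L$ give at least $\min(\beta,2)^{L-o(L)}$ distinct sequences $(\eta(w_i))_{i<L}$.*

*Proof.* See Appendix D. ∎

Ref. [2] models the Clifford paths by a Galton–Watson process. This gives the correct mean but not the correct law. For $m=1$ and $t=0$, Eq. (5) gives $\mathcal Z_L=2^{L-1}$ if $G_1e_*=\dots=G_{L-1}e_*=0$, and $\mathcal Z_L=0$ otherwise. The limiting feature count is therefore always a power of two:

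$$
\mathbb P[F=2^j]=3\cdot4^{-j},\qquad j\ge1. \tag{6}
$$

The dependence arises because one word in $\Gamma_L$ forces all its polynomial multiples into $\Gamma_L$. The key step in our proof is a bound on the number of admissible multiples. We combine it with the spine method of Lyons, Pemantle and Peres [13] and the classical pairwise independence of convolutional codewords with a random offset [14]. The bound is obtained by an iteration similar in spirit to bootstrapping arguments for radial projections [15].

## III. Beyond the Threshold: A Signal Bound for Arbitrary Magic

### A. Statement of the Bound

Theorem 1 counts features regardless of their size. We now bound their size in a larger model. Let $U=U_1CU_2$, where $U_1,U_2$ are arbitrary $N$-qubit unitaries. Let $\sigma_1,\sigma_2,\dots$ be arbitrary $m$-qubit input states. All of these are chosen independently of the uniform Clifford $C$. Define

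$$
\rho_0=I/2^N,\qquad \rho_j=U\big(\sigma_j\otimes\operatorname{Tr}_{1,\dots,m}\rho_{j-1}\big)U^\dagger. \tag{7}
$$

**Theorem 3 (Signal bound).** *For each $m$ there is $N_0$ such that the following holds for all $N\ge N_0$ and $\tau\ge1$. Let $\tilde\rho_\tau$ be obtained from $I/2^N$ by running only the last $\min(\tau,\lfloor\sqrt N/4\rfloor)$ of the $\tau$ steps. Then*

$$
\mathbb E\|\rho_\tau-\tilde\rho_\tau\|_1\le\tau\,2^{-\sqrt N/9},
\qquad
\mathbb E\sum_P\big(\operatorname{Tr}P\tilde\rho_\tau\big)^2\le2^m+1+2^{-N/10}. \tag{8}
$$

*Every traceless observable $O$ with $\|O\|_\infty\le1$, chosen independently of $C$, satisfies*

$$
\mathbb E\,|\operatorname{Tr}O\rho_\tau|\le2\tau\,2^{-\sqrt N/9}. \tag{9}
$$

*Proof.* We write each second moment as a trace over the Clifford-invariant tensors, and show that each such tensor contributes exponentially little. Appendix E gives the details. ∎

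For any other initial state, the first bound in (8) and the bound (9) hold after adding the expected washout error. This error is the trace-norm distance at time $\tau$ from the trajectory (7).

### B. Consequences for Doped Reservoirs

For $m=1$ the constant in (8) is 3. A Clifford reservoir puts this weight on a few strings. Magic can spread it over exponentially many strings, but the bound on the total is unchanged. In particular, for fixed $\delta>0$ and $\tau\le2^{\sqrt N/10}$, the number of Pauli expectation values exceeding $\delta$ in modulus is bounded in probability.

The theorem covers the ensemble $R_z(\alpha)^{\otimes N}C$ of Ref. [2] for every $\alpha$, with $C$ uniform. It also covers products of such layers with independent Cliffords, by conditioning on all but the first. A typical reservoir of this kind that washes out to superpolynomial accuracy in polynomial time has superpolynomially small local readouts.

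This gives a partial answer to the question of Ref. [8]. Starting from the maximally mixed state, Clifford randomness already forces concentration, at the weaker rate (9).

## IV. Discussion and Conclusion

For the linear $Z$ encoding and a fixed doping gate, the bounded-feature phase of random Clifford reservoirs extends exactly to $\operatorname{br}(V)=2^m$. Beyond that point the exact feature space can be exponentially large. Within the time range of Theorem 3, however, no choice of fixed unitaries gives a fixed readout an inverse-polynomial mean signal.

Both obstructions depend on global randomness. A cyclic shift of the qubits is Clifford, and with one reset qubit it produces all $2^N$ multilinear monomials in the last $N$ inputs with unit coefficients. The results therefore favor structured dynamics over the addition of magic to a global scrambler.

We have not estimated the probability of the ESP in the noiseless doped model, and we have not optimized the exponent in (4). We also do not know whether Theorem 3 holds with $N$ in place of $\sqrt N$, or uniformly in time.

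## Appendix A: Proof of Lemma 1: Long-Time Features

The images of the state space under $\Phi_{u_0}\cdots\Phi_{u_{-\tau}}$ are nested compact sets. Under the ESP they shrink to a point $\rho(\mathbf u)$ for almost every history $\mathbf u$. Let $\mathcal E$ be the smallest subspace that contains $\rho(\mathbf u)$ almost everywhere. A linear functional vanishes on $\rho(\mathbf u)$ almost everywhere exactly when it vanishes on $\mathcal E$. It therefore suffices to prove $\mathcal E=\mathcal K$.

Starting from $I/2^N$ shows that $\mathcal E\subset\mathcal K$. For the converse, write $\rho(\mathbf u)=\Phi_{u_0}\rho(\mathbf u')$, where $\mathbf u'$ is the earlier history. Fubini's theorem and minimality give $\Phi_u\mathcal E\subset\mathcal E$ for almost every $u$. Continuity extends this to every $u$. It remains to show that $I/2^N\in\mathcal E$.

The map $\mathcal R_0$ is the orthogonal projection onto operators that act trivially on the reset qubits. Hence $\Phi_0$ is a unital contraction in Hilbert–Schmidt norm. Suppose that $\Phi_0X=\lambda X$ with $|\lambda|=1$ and $X\ne0$ traceless. Then $X=\mathcal R_0X$, and equality of norms gives $UXU^\dagger=\lambda X$. Consequently

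$$
\operatorname{Tr}[X^\dagger\Phi_u(\rho)]=\lambda\operatorname{Tr}[X^\dagger\rho]\qquad\text{for all }u\text{ and }\rho,
$$

which contradicts the ESP. Thus $\Phi_0^k(\rho)\to I/2^N$ for every state. Applying this to a state in $\mathcal E$ completes the proof. ∎

With global depolarizing noise of rate $\epsilon\in(0,1)$, the update is $\rho\mapsto(1-\epsilon)\Phi_u(\rho)+\epsilon\Phi_u(I/2^N)$. This is a strict contraction, and induction on the number of steps shows that it generates the same span $\mathcal K$. At $u=0$ its iterates converge to $I/2^N$, so the lemma holds for it as well.

## Appendix B: Proof of Theorem 1: The Magic Threshold

### 1. Path expansion

Label Pauli strings $P_v$ by $v\in\mathbb F_2^{2N}$. Then $CP_vC^\dagger=\pm P_{Sv}$, with $S$ uniform in the symplectic group. Let $E$ be the space of labels on the first $n$ qubits, so that $q=4^n$. Let $\pi$ be the coordinate projection onto $E$, and set $G_j=\pi S^j|_E$.

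On the first $n$ qubits, write

$$
\mathcal R_u(VP_aV^\dagger)=\sum_bc_u(a,b)P_b,
$$

and let $\Omega$ be the set of $(a,b)$ with $c_u(a,b)\not\equiv0$. On the reset qubits, $a$ must be trivial and $b$ may be any string of $I$ and $Z$. If that string has $z$ factors $Z$, then $c_u(a,b)$ is $u^z$ times a Pauli transfer coefficient of $V$. Hence $|\Omega|=2^m4^t\operatorname{br}(V)=\beta q$.

At step $i$, a path with current label $v$ has local part $a_i=\pi Sv$ and moves to $Sv+e_i$. Starting from $v=0$ gives exactly the constraints (5). Therefore

$$
2^N\Phi_{u_{L-1}}\cdots\Phi_{u_0}(I/2^N)=\sum_{w\in\Gamma_L\cap\Omega^L}\pm\Big[\prod_{i<L}c_{u_i}(a_i,b_i)\Big]P_{v(w)},
\quad
v(w)=\sum_{i<L}S^{L-1-i}e_i. \tag{B1}
$$

Deleting leading zero letters changes neither admissibility nor $v(w)$. The first nonzero letter of an admissible word has $a=0$. There are $2^m-1$ such letters in $\Omega$, one for each nontrivial $Z$ string on the reset qubits. We call them *roots*.

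### 2. Coupling to independent maps

We use Witt's theorem [16]: an injective, form-preserving linear map from a subspace of a nondegenerate symplectic space into that space extends to a symplectic automorphism. Related mixing estimates for repeated Clifford dynamics appear in Ref. [17].

**Lemma 2.** *Let $k=\lfloor N/(4n)\rfloor$. There is a coupling under which, with probability at least $1-4^n2^{-N}$, the maps $G_1,\dots,G_k$ equal independent uniform maps and the sum $E+SE+\dots+S^kE$ is direct.*

*Proof.* Let $y_1,\dots,y_{2n}$ be a basis of $E$. Reveal $y_{i+2n}=Sy_i$ successively for $1\le i\le2nk$. Suppose that $y_1,\dots,y_{i+2n-1}$ are known and linearly independent. Writing $[\cdot,\cdot]$ for the symplectic form, put

$$
\mathcal Y_i=\{y:[y,Sy_l]=[y_i,y_l]\text{ for }l<i\}.
$$

This affine space has $2^{2N-i+1}$ elements. By Witt's theorem, $Sy_i$ is conditionally uniform on $\mathcal Y_i\setminus\operatorname{span}(Sy_1,\dots,Sy_{i-1})$.

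Draw $y$ uniformly from $\mathcal Y_i$. The pairings with $y_1,\dots,y_{i+2n-1}$ are independent linear functionals, so $\pi y$ is uniform whatever the history. We can couple $Sy_i=y$ whenever $y\notin\operatorname{span}(y_1,\dots,y_{i+2n-1})$. This fails with probability at most $2^{2i+2n-2-2N}$. The sum over $i$ is at most $2^{4nk+2n-2N}\le4^n2^{-N}$. The vectors $\pi y_{i+2n}$ are the columns of $G_1,\dots,G_k$. ∎

On the coupling event, the label $v(w)$ of an admissible word of length $k$ determines all the $e_i$. By (5) it then determines $w$. Distinct words thus give distinct strings, and no cancellation occurs in (B1).

### 3. The two phases

Let $\beta\le1$. In the model with independent maps, put

$$
F=1+\sum_{\text{roots }\omega}\ \sum_{L\ge1}\mathcal Z_L^\omega.
$$

Theorem 2(a) shows that $F$ is almost surely finite, and $\mathbb E\mathcal Z^\omega_L=\beta^{L-1}$ gives (3). With probability tending to one, the coupling succeeds and $\mathcal Z^\omega_k=0$ for every root. Every admissible word of the finite system, however long, is then a word of length below $k$ preceded by zeros. Hence $F_N=F$ on this event, which proves (a).

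Let $\beta>1$. Take the root corresponding to $Z_1$, and let $\eta(a,b)$ be the parity of the $Z$ coordinates of $b$ on the reset qubits. This functional satisfies the hypotheses of Theorem 2(c). Words with different $\eta$-sequences carry different monomials in (B1).

On the coupling event with $L=k$, the operator coefficients of distinct monomials have disjoint nonempty Pauli supports. They all belong to $\mathcal K$, so $K_N$ is at least the number of $\eta$-sequences. By Theorem 2(b,c), the lower limit in (4) is at least $\mathbb P[W_\infty>0]>0$. ∎

## Appendix C: Proof of Corollary 1: Gates Below the Threshold

A non-Clifford Pauli rotation fixes half of the strings and splits each of the others in two. Its branching number is $3/2$. Branching numbers multiply under tensor products and are unchanged by Clifford factors. This proves (a), the sufficiency in (b), and the values 3 and 5.

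Conversely, suppose that $\operatorname{br}(V)\le2$. Let $s(P)$ be the number of strings in $VPV^\dagger$. Modulo phases, $\mathcal J=\{P:s(P)=1\}$ is a subgroup, and $s$ is constant on its cosets. Our assumption says that the nonnegative integers $s-2$, summed over the nontrivial cosets, total at most one.

Suppose that $\mathcal J$ has index at least four. There are then $P,Q$ in distinct nontrivial cosets with $s(P)=s(Q)=2$, and $s(PQ)\in\{2,3\}$. Let $VPV^\dagger$ be supported on $P_1,P_2$, and $VQV^\dagger$ on $Q_1,Q_2$. If a combination of exactly two strings squares to a scalar, the strings anticommute. Thus both pairs anticommute.

The product $VPQV^\dagger$ would have four strings unless $P_1P_2$ and $Q_1Q_2$ were proportional to the same string $Y$. It is therefore supported on exactly the two strings $P_1Q_1$ and $P_1Q_1Y$. These commute, because $Y$ anticommutes with both $P_1$ and $Q_1$. This is impossible, since $VPQV^\dagger$ squares to a scalar.

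So $\mathcal J$ has index at most two, and it consists of the strings commuting with some $P$. By Witt's theorem, with signs adjusted by a Pauli operator, some Clifford $C'$ acts on $\mathcal J$ as $V$ does. Then $C'^\dagger V$ commutes with $\mathcal J$ and lies in $\operatorname{span}\{I,P\}$. Being unitary, it equals $e^{i\theta P}$ up to a phase. ∎

## Appendix D: Proof of Theorem 2: Survival of the Code Tree

### 1. The martingale and the spine

Let $\mathcal G_L$ be the $\sigma$-field generated by $G_1,\dots,G_{L-1}$. Put $\deg(a)=\#\{b:(a,b)\in\Omega\}$. This function is at most $q$ and has mean $\beta$. For a word counted by $\mathcal Z_L$, Eq. (5) requires $a_L$ to be $G_Le_*$ plus a $\mathcal G_L$-measurable term. This value is conditionally uniform, so $W_L$ is a martingale with $W_1=1$.

More generally, fix a word $d$ whose first nonzero letter is at position $r$. It can belong to $\Gamma_L$ only if this letter has the form $(0,e)$. The constraint at position $r+j$ then prescribes $G_je$ in terms of $G_1,\dots,G_{j-1}$. Hence

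$$
\mathbb P[d\in\Gamma_L]=q^{-(L-r-1)}. \tag{D1}
$$

Define a second measure $\mathbb Q$ as follows. Choose a *spine* $w^*$ with $w^*_0=\omega$ and all later letters independent and uniform in $\Omega$. Then choose each $G_j$ in turn, uniformly subject to the value of $G_je_*$ that makes $w^*$ satisfy (5). Summing (D1) over the possible spines gives

$$
\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal G_L}=W_L. \tag{D2}
$$

In particular, $\mathbb Q[\zeta<\infty]=\mathbb E[W_\zeta;\zeta<\infty]$ for every stopping time $\zeta$. Unmarked expectations refer to $\mathbb P$.

Under $\mathbb Q$, given the spine and the earlier maps, $G_je$ is still uniform for $e\notin\{0,e_*\}$. For such $e$, Eq. (D1) also holds under $\mathbb Q[\,\cdot\mid w^*]$.

### 2. Extinction for $\beta\le1$

For $\beta<1$, we have $\sum_L\mathbb E\mathcal Z_L<\infty$, which implies extinction.

Let $\beta=1$. Almost surely the spine contains arbitrarily long runs of zeros. If it vanishes at positions $L-r,\dots,L-1$, then the $r$ words $(1+x^i)w^*\bmod x^L$, with $L-r\le i<L$, are distinct and admissible and begin with $\omega$. Thus $\sup_LW_L=\infty$ almost surely under $\mathbb Q$.

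Let $\zeta$ be the first time that $W_L>R$. Then $\mathbb E[W_\zeta;\zeta<\infty]=1$. Fatou's lemma for the stopped martingale gives $\mathbb E[W_\infty;\zeta=\infty]=0$. Since $\sup_LW_L<\infty$ under $\mathbb P$, letting $R\to\infty$ gives $W_\infty=0$. The integers $\mathcal Z_L=W_L$ therefore vanish eventually. This proves (a).

### 3. Admissible multiples of the spine

From now on $\beta>1$. Let

$$
\mathcal C_L=\{fw^*\bmod x^L:f\in\mathbb F_2[x]\},\qquad Y_L=|\mathcal C_L\cap\Omega^L|.
$$

Since $w_0^*\ne0$, the space $\mathcal C_L$ has $2^L$ elements.

**Lemma 3.** *Almost surely under $\mathbb Q$, $\limsup_LY_L^{1/L}\le\beta$.*

*Proof.* Let $H$ be the span of $\Omega$, let $h=|H|$, and put $\kappa=h/(2|\Omega|)$. Both $h$ and $q$ are powers of two, and $h\ge|\Omega|>q$. Hence $h\ge2q$ and $\kappa^{-1}\le\beta$.

Let $\mu$ be the uniform law on $\Omega$, and let $\mu_s$ be its $s$-fold convolution. We use the same symbols for the product laws on $H^L$. For a character $\xi$ of $H^L$, put $\hat\mu(\xi)=\sum_y\mu(y)\xi(y)$, which is real. Let $\mathcal C_L^\perp$ be the group of characters trivial on $\mathcal C_L$. Poisson summation gives

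$$
(h/2)^L\sum_{c\in\mathcal C_L}\mu_s(c+z)=\sum_{\xi\in\mathcal C_L^\perp}\hat\mu(\xi)^s\,\xi(z). \tag{D3}
$$

Let $A_L(s)$ be this quantity at $z=0$, and define

$$
B_L(s)=\sum_{\xi\in\mathcal C_L^\perp}|\hat\mu(\xi)|^s\ge1,
\qquad
\alpha(s)=\limsup_LA_L(s)^{1/L}.
$$

Then $Y_L=\kappa^{-L}A_L(1)$, and $A_L(s)=B_L(s)$ for even $s$. We claim that almost surely, for all integers $s,\ell\ge1$,

$$
\alpha(s)\le\max\{\kappa,\ B_\ell(s+1)^{1/\ell}\}. \tag{D4}
$$

Fix $s$ and $\ell$. Let $A'_L$ be the part of the left side of (D3), at $z=0$, that comes from multipliers with constant coefficient one. Sort all multipliers by their lowest power of $x$. Since $(h/2)\mu_s(0)\le\kappa$ for a single letter,

$$
A_L(s)\le\kappa^L+\sum_{i<L}\kappa^iA'_{L-i}. \tag{D5}
$$

Take $J\ge\ell$ and condition on the first $J$ letters of the spine. Write a multiplier modulo $x^{J+\ell}$ as $f+x^Jg$, with $\deg f<J$, $f(0)=1$ and $\deg g<\ell$. The last $\ell$ letters of its product with $w^*$ are

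$$
z_f+fw^{\rm new}+gw^*\pmod{x^\ell}.
$$

Here $z_f$ is known, and $w^{\rm new}=(w^*_J,\dots,w^*_{J+\ell-1})$ has law $\mu$. As $g$ varies, $gw^*$ runs over the known space $\mathcal C_\ell$.

By (D3), the weight of $f$ in $A'_J$ is multiplied, in conditional expectation, by

$$
\sum_{\xi\in\mathcal C_\ell^\perp}\hat\mu(\xi)^s\,\xi(z_f)\,\hat\mu(\xi\circ f),
$$

where $(\xi\circ f)(y)=\xi(fy)$. Multiplication by $f$ is invertible modulo $x^\ell$ and preserves $\mathcal C_\ell$. Thus $\xi\mapsto\xi\circ f$ permutes $\mathcal C_\ell^\perp$. By Hölder's inequality, the displayed sum is at most $B_\ell(s+1)$.

It follows that $A'_{i\ell}/B_\ell(s+1)^i$, $i\ge1$, is a nonnegative supermartingale, and so is almost surely bounded. Also $A'_{L+1}\le hA'_L$. Together with (D5), this proves (D4).

Taking $s=1$ and $\ell\to\infty$ in (D4) gives $\alpha(1)\le\max\{\kappa,\alpha(2)\}$. For even $s$, Cauchy–Schwarz gives $B_\ell(s+1)^2\le A_\ell(s)A_\ell(s+2)$. Therefore

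$$
\alpha(s)\le\max\Big\{\kappa,\sqrt{\alpha(s)\alpha(s+2)}\Big\},
\qquad
1\le\alpha(s)\le\sum_{\xi\in\hat H}|\hat\mu(\xi)|^s,
$$

where $\hat H$ is the character group of $H$. These inequalities imply $\alpha(s)\le\max\{\kappa,\alpha(s+2)\}$.

Because $\Omega$ contains $0$ and spans $H$, every nontrivial character has $|\hat\mu(\xi)|<1$. Hence $\alpha(s)\to1$ along even $s$, and iteration gives $\alpha(1)\le\max\{\kappa,1\}$. We conclude that $\limsup_LY_L^{1/L}\le\max\{1,\kappa^{-1}\}\le\beta$. ∎

### 4. Subexponential growth under $\mathbb Q$

Condition on the spine, and fix $w\in\Omega^L$ with $w_0=\omega$. Let $r\in[1,L]$ be maximal such that $w\equiv fw^*\pmod{x^r}$ for some $f$. At most $Y_r|\Omega|^{L-r}$ words have a given value of $r$.

If $r<L$, the first nonzero letter of $d=w+fw^*$ is at position $r$. This letter differs from $\omega$, since otherwise $f+x^r$ would contradict maximality. Moreover, $w\in\Gamma_L$ exactly when $d\in\Gamma_L$. By the conditional form of (D1), this has probability at most $q^{-(L-r-1)}$. The same bound is trivial for $r=L$. Hence

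$$
\mathbb E_{\mathbb Q}[\mathcal Z_L\mid w^*]\le q\sum_{r=1}^LY_r\,\beta^{L-r}. \tag{D6}
$$

By Lemma 3, the right side is at most $\beta^Le^{o(L)}$. By Markov's inequality and the Borel–Cantelli lemma, $\mathcal Z_L$ exceeds $L^2$ times this bound only finitely often. In particular,

$$
\sup_L\ \beta^{-L/2}W_L<\infty\qquad\mathbb Q\text{-almost surely}. \tag{D7}
$$

### 5. Convergence in mean

For an offset sequence $z$ in $E$, let $M_j(z)$ count the words $w\in\Omega^j$ with

$$
a_i=z_i+\sum_{l=1}^iG_le_{i-l},\qquad0\le i<j. \tag{D8}
$$

In particular $M_0=1$. Let $\Delta_j$ be the mean of $(M_{j+1}(z)-\beta M_j(z))^2$ over uniform $z$. This quantity is $\mathcal G_{j+1}$-measurable. We first show that

$$
\mathbb E\Delta_j\le q^2\beta^j. \tag{D9}
$$

The difference $M_{j+1}-\beta M_j$ is the sum of $\deg(a_j(w))-\beta$ over the solutions $w$ of length $j$. Here $a_j(w)$ is the right side of (D8) at $i=j$. Expand the square. Each word is a solution with probability $q^{-j}$, so the diagonal terms contribute at most $q^2\beta^j$.

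Consider $w\ne w'$, first differing at position $r$. Averaging over $z_0,\dots,z_{j-1}$ replaces the indicator that both are solutions by $q^{-j}\mathbf 1\{w+w'\in\Gamma_j\}$. This event requires $w_r+w'_r=(0,e)$ with $e\neq0$, and it depends only on $G_1,\dots,G_{j-r-1}$.

Given these maps, $a_j(w)+a_j(w')$ is $G_{j-r}e$ plus a known term, so it is uniform. Through $z_j$, the value $a_j(w)$ is uniform and independent of all the maps. The pair $(a_j(w),a_j(w'))$ is therefore conditionally uniform on $E^2$, and the cross term vanishes. This proves (D9).

Now write $L=J+j$ with $j=\lfloor(L-1)/2\rfloor$, so that $J\ge j+1$. The extensions of a word counted by $\mathcal Z_J$ are the solutions of (D8) with offset

$$
z_i=G_{J+i}e_*+\sum_{l=1}^{J-1}G_{J+i-l}e_l,
$$

where the $e_l$ belong to that word. Given $\mathcal G_J$, this offset is uniform, because each $z_i$ involves the new map $G_{J+i}$. The maps $G_1,\dots,G_j$ needed in (D8) are already known. The triangle inequality over the $\mathcal Z_J$ words and Cauchy–Schwarz give

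$$
\mathbb E\big[\,|W_{L+1}-W_L|\ \big|\ \mathcal G_J\big]\le\beta^{-j-1}W_J\sqrt{\Delta_j}.
$$

Let $\zeta$ be the first time that $W_L>R\beta^{L/2}$. The event $\{\zeta>j+1\}$ contains $\{\zeta>L\}$ and belongs to $\mathcal G_{j+1}$. The martingale property, Cauchy–Schwarz and (D9) yield

$$
\begin{aligned}
\mathbb E\big[|W_{L+1}-W_L|;\zeta>L\big]
&\le\beta^{-j-1}\,\mathbb E\big[W_{j+1}\sqrt{\Delta_j};\zeta>j+1\big]\\
&\le\beta^{-j-1}\big(R\beta^{(j+1)/2}\big)^{1/2}q\beta^{j/2}\\
&\le q\sqrt R\,\beta^{-j/4}.
\end{aligned}
$$

This is summable in $L$, so the stopped martingale converges in mean. By (D2),

$$
1=\mathbb Q[\zeta<\infty]+\mathbb E[W_\infty;\zeta=\infty].
$$

As $R\to\infty$, the first term tends to zero by (D7). Since $\mathbb EW_\infty\le1$, this proves (b).

### 6. Counting distinct sequences

Let $\mathcal Z_L(\lambda)$ count the words in $\mathcal Z_L$ with $\eta$-sequence $\lambda$. Repeat the count leading to (D6), keeping only the words whose $\eta$-sequence equals that of the spine.

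The series $\eta(w^*)$ is invertible, and $\eta(fw^*)=f\,\eta(w^*)$. Hence only $f\equiv1\pmod{x^r}$ can contribute. Each later letter has $|\Omega|/2$ possible values. Therefore

$$
\mathbb E\sum_\lambda\mathcal Z_L(\lambda)^2
=\beta^{L-1}\,\mathbb E_{\mathbb Q}\,\mathcal Z_L(\eta(w^*))
\le qL\,\beta^{L-1}\max(1,\beta/2)^L.
$$

Almost surely the sum is eventually at most $L^2$ times this bound. By Cauchy–Schwarz, the number of sequences that occur is then at least

$$
\frac{W_L^2}{q\beta L^3}\,\min(\beta,2)^L.
$$

This proves (c). ∎

## Appendix E: Proof of Theorem 3: The Signal Bound

### 1. Expansion by injection time

Give the Hermitian operators the inner product $\langle X,X'\rangle=2^{-N}\operatorname{Tr}XX'$, with norm $\|\cdot\|$. This real space has dimension $D=4^N$, and the Pauli strings form an orthonormal basis.

In this appendix, $\mathcal R_j$ denotes the reset to $\sigma_j$. Put $p_j=2^m\operatorname{Tr}\sigma_j^2\le2^m$ and $\mathrm{Ad}_Y(X)=YXY^\dagger$. Then

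$$
\|\mathcal R_jX\|^2=p_j\,4^{-m}\sum_Y\langle X,\mathrm{Ad}_YX\rangle, \tag{E1}
$$

where $Y$ runs over the Pauli strings on the reset qubits. In particular, $\mathcal R_j$ has norm at most $2^{m/2}$.

The operator $\psi_j=\mathcal R_j(I)-I$ is traceless and has $\|\psi_j\|^2=p_j-1$. It is orthogonal to $\mathcal R_jX$ for every traceless $X$. Iterating (7) gives

$$
2^N\rho_j=I+\sum_{i=1}^jX_{j,i},
\qquad
X_{j,i}=\mathrm{Ad}_U\mathcal R_j\cdots\mathrm{Ad}_U\mathcal R_{i+1}\mathrm{Ad}_U\psi_i. \tag{E2}
$$

Set $k=\lfloor\sqrt N/4\rfloor$ and $\varepsilon=2^{1+6k^2+mk-N/2}\le2^{1+mk-N/8}$.

### 2. A second-moment estimate

**Lemma 4.** *Let $X,X'$ be terms of (E2), each with at most $k$ factors $\mathrm{Ad}_U$. Let $\mathcal A$ be either $\mathrm{Ad}_Y$ for a fixed traceless Hermitian unitary $Y$, or $O\langle O,\cdot\rangle$ for a fixed traceless $O$ with $\|O\|\le1$. Then $|\mathbb E\langle X,\mathcal AX'\rangle|\le\varepsilon$.*

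*Proof.* Absorb the final $\mathrm{Ad}_{U_1}$ into $\mathcal A$, which preserves its form. Each of $X,X'$ is then a chain that starts from a traceless vector, alternates $\mathrm{Ad}_C$ with fixed maps, and ends with $\mathrm{Ad}_C$. The starting vectors and the fixed maps have norm at most $2^{m/2}$.

Give each of the $r\le2k$ occurrences of $\mathrm{Ad}_C$ its own tensor factor, as in the unrolling of Ref. [8]. Then

$$
\langle X,\mathcal AX'\rangle=\operatorname{Tr}\big[\mathrm{Ad}_C^{\otimes r}\,J_{\rm in}\,\mathcal M\,J_{\rm out}\big].
$$

Here $J_{\rm out}$ contracts the last factors of the two chains with $\mathcal A$. The map $\mathcal M$ applies the $r-2$ fixed maps and passes each result to the next factor of its chain. The map $J_{\rm in}$ inserts the two starting vectors.

The average of $\mathrm{Ad}_C^{\otimes r}$ is the orthogonal projection onto the invariant tensors. For an orthonormal basis $\{\Theta\}$ of these,

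$$
|\mathbb E\langle X,\mathcal AX'\rangle|\le\sum_\Theta\|J_{\rm in}^{\mathsf T}\Theta\|\ \|\mathcal M\|_{\rm op}\ \|J_{\rm out}\Theta\|. \tag{E3}
$$

The exact number of terms is known [18], but a crude bound suffices. The group acts by signed permutations on $r$-tuples of strings, so each orbit supports at most one invariant direction. By Witt's theorem, an orbit is determined by the linear relations and the commutation matrix of the tuple. The sum thus has at most $2^{r^2+r^2/2}\le2^{6k^2}$ terms.

Let $z$ be a tensor on some of the factors, and let $z_C$ be its image under the Clifford action. Invariance of $\Theta$ gives

$$
\|(z^{\mathsf T}\otimes1)\Theta\|^2
=\big\langle\Theta,(\mathbb E[z_Cz_C^{\mathsf T}]\otimes1)\Theta\big\rangle
\le\big\|\mathbb E[z_Cz_C^{\mathsf T}]\big\|_{\rm op}. \tag{E4}
$$

Suppose that $z$ is a traceless vector on one factor. Pauli conjugation removes the off-diagonal entries of $zz^{\mathsf T}$, and the Clifford group is transitive on nonidentity strings. Thus $\mathbb E[z_Cz_C^{\mathsf T}]$ is $\|z\|^2/(D-1)$ times the projection onto traceless operators. Applying this to one starting vector gives

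$$
\|J_{\rm in}^{\mathsf T}\Theta\|\,\|\mathcal M\|_{\rm op}\le2^{mk}(D-1)^{-1/2}.
$$

For $\mathcal A=\mathrm{Ad}_Y$, apply (E4) to $\mathcal A$ as a tensor on two factors, and bound the operator norm by the Frobenius norm. The Frobenius inner product of $\mathrm{Ad}_Y$ and $\mathrm{Ad}_{Y'}$ is $D\langle Y,Y'\rangle^2$. Since $|\langle Y,\mathrm{Ad}_CY\rangle|\le1$,

$$
\|J_{\rm out}\Theta\|^4
\le D^2\,\mathbb E\langle Y,\mathrm{Ad}_CY\rangle^4
\le D^2\,\mathbb E\langle Y,\mathrm{Ad}_CY\rangle^2
=\frac{D^2}{D-1}.
$$

For the rank-one choice of $\mathcal A$, we have $\|J_{\rm out}\Theta\|\le1$, so the same bound holds. Each term of (E3) is therefore at most $2^{mk}D^{1/2}(D-1)^{-3/4}\le2^{1+mk-N/2}$. Summing over $\Theta$ proves the lemma. ∎

### 3. Completion of the proof

Let $X$ be a sum of at most $k$ terms covered by Lemma 4. Separating $Y=I$ in (E1) gives

$$
\mathbb E\|\mathcal R_jX\|^2\le2^{-m}\,\mathbb E\|X\|^2+2^mk^2\varepsilon. \tag{E5}
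$$

Let $\tilde X_j$ be the sum of the $X_{j,i}$ with $\max(0,\tau-k)<i\le j$. Then $2^N\tilde\rho_\tau=I+\tilde X_\tau$, and within this window $\tilde X_j=\mathrm{Ad}_U(\mathcal R_j\tilde X_{j-1}+\psi_j)$. Orthogonality and (E5) give

$$
\mathbb E\|\tilde X_j\|^2\le2^{-m}\,\mathbb E\|\tilde X_{j-1}\|^2+2^m-1+2^mk^2\varepsilon.
$$

Hence $\mathbb E\|\tilde X_\tau\|^2\le2^m+2^{m+1}k^2\varepsilon$. Since $\sum_P(\operatorname{Tr}P\tilde\rho_\tau)^2=1+\|\tilde X_\tau\|^2$, the second bound in (8) follows for large $N$.

Each omitted term $X_{\tau,i}$, with $i\le\tau-k$, is the image of $X_{i+k-1,i}$ under a channel. Applying (E5) $k-1$ times gives

$$
\mathbb E\|X_{i+k-1,i}\|^2\le2^{m(2-k)}+2^{m+1}k^2\varepsilon.
$$

Channels contract the trace norm, and $2^{-N}\|X\|_1\le\|X\|$. For large $N$, therefore,

$$
\mathbb E\|\rho_\tau-\tilde\rho_\tau\|_1\le\tau\big(2^{m(2-k)}+2^{m+1}k^2\varepsilon\big)^{1/2}\le\tau\,2^{-\sqrt N/9}.
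$$

Finally, $\operatorname{Tr}O\tilde\rho_\tau=\langle O,\tilde X_\tau\rangle$. The rank-one case of Lemma 4 gives $\mathbb E(\operatorname{Tr}O\tilde\rho_\tau)^2\le k^2\varepsilon\le2^{-N/10}$. Adding the trace-norm error proves (9). All the conditions on $N$ depend only on $m$. ∎
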